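# The Growth of the Bayesian Complexity Penalty of Straight Line Programs with Analytic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model selection among straight line programs requires a penalty that grows with the number $L$ of non-scalar instructions. Counting parameters suggests $L^2$, and Vapnik–Chervonenkis bounds suggest more, yet published experiments favored $\sqrt L$. We determine the growth of the penalty applied by the Bayesian evidence, that is, the coefficient $\lambda$ of $\log m$ as the sample size $m$ tends to infinity. The model is the universal program with $n$ inputs, real coefficients drawn uniformly from a box, and non-affine analytic operators on compact domains. If the target is computed by a fixed subprogram that the prior allows to be placed last, then $\lambda$ has order $L^{n/(n+1)}$. If, in addition, this subprogram is arithmetic and every operator is unary or has nonvanishing Hessian determinant, we obtain the exact leading term. It depends on the operators only through their total number of operands. For arithmetic programs in one variable it is $\sqrt L$. The lower bounds hold for every target, and the depth of the programs is unrestricted.

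**Keywords:** straight line program, symbolic regression, Pfaffian operator, model selection, real log canonical threshold

## 1. Introduction

Symbolic regression searches for a formula that explains a noisy sample. In Genetic Programming (Koza (1992)) the candidates are computer programs. Longer programs fit the sample more easily, so the empirical error must be corrected by a complexity penalty. The basic question is how fast that penalty should grow.

Montaña et al. (2016) studied this question for straight line programs (SLPs) with Pfaffian operators. They charged only the $L$ non-scalar instructions and embedded all such programs in a universal SLP with a number of parameters of order $L^2$. They stated a bound of degree four in $L$ for its Vapnik–Chervonenkis (VC) dimension. In their experiments, however, this quantity penalized far too much, and the best results came from replacing it by $\sqrt L$. That choice was left without a theoretical basis.

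Later generalization bounds for symbolic regression concern expression trees under sensitivity or Lipschitz assumptions (N.B. Nomura et al. (2026); Kocabay et al. (2026)). Another line of work selects expressions by Bayesian evidence or description length, using approximations built on the number and precision of the parameters (Guimerà et al. (2020); Soltani et al. (2026)). These approximations fail for a program with superfluous instructions, because its Fisher information is singular. Watanabe (2001, 2009) showed that the correct penalty is then $\lambda\log m$, where $m$ is the sample size and $\lambda$ is a geometric invariant called the *learning coefficient*, or real log canonical threshold.

This invariant is hard to compute. The closest result to ours is that of Aoyagi and Watanabe (2005) for one hidden layer of $H$ tanh units, one input and the zero target. Their exact formula is asymptotic to $\sqrt H/2$. For one hidden layer with several inputs there are upper bounds and special cases (Aoyagi (2019); Kurumadani (2026)). For deeper models there are exact values for linear networks (Aoyagi (2024)), upper bounds for ReLU networks (Nagayasu and Watanabe (2023)), and results at particular singularities of polynomial networks (Graziani (2026)). We know of no matching bounds for a nonlinear model of unbounded depth.

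Our main result, Theorem 1, provides such bounds for the universal SLP with real coefficients and analytic operators. Suppose that there are $n$ inputs, that the prior is uniform on a box, and that it allows the target to be computed by a fixed subprogram placed last. Then $\lambda$ has order $L^{n/(n+1)}$. Suppose also that the subprogram is arithmetic and that each operator is unary or has nonvanishing Hessian determinant. Then

$$
\lambda=(\kappa_n+o(1))\,E^{n/(n+1)},\qquad \kappa_n=\frac{((n+1)!)^{n/(n+1)}}{2\,n!},\tag{1}
$$

where $E$ is the total number of operands of the non-scalar instructions. For programs over $\{+,-,*,/\}$ in one variable, $E=2L$ and Eq. (1) becomes

$$\lambda=(1+o(1))\sqrt L .$$

Thus the function found by experiment is, for one variable, the asymptotic Bayesian penalty. The Bayesian Information Criterion (BIC) would charge about $L^2/2$.

The upper bound adapts an idea from the work on one hidden layer: make the input weights of the superfluous instructions small. The lower bound is the main contribution. It must exclude every other way in which the instructions could cancel, including cancellations along long chains. We track the ellipsoid generated by the Taylor coefficients of the values computed so far. Unless an improbable event occurs, either the next instruction enlarges this ellipsoid, or the ellipsoid is almost closed under multiplication and hence already large. Applying this argument at two different Taylor orders gives the constant $\kappa_n$. Two tools are borrowed: the area formula combined with uniform finiteness, as in tame geometry (Yomdin and Comte (2004)), and the use of leading coefficients to estimate determinants, as in Zaharjuta (1975).

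Section 2 recalls the learning coefficient, and Section 3 defines the programs. Section 4 collects facts about Taylor coefficients and ellipsoids, which Section 5 applies to a single instruction. The main theorem is stated and proved in Section 6. Section 7 discusses its limits.

## 2. Supervised Learning and Bayesian Model Selection

Fix $n\ge1$ and let $Q=[-1,1]^n$. We observe $m$ independent examples $(\vec x_i,y_i)$, where $\vec x_i$ is uniform on $Q$ and $y_i$ equals $g(\vec x_i)$ plus independent centered Gaussian noise of known variance $\sigma^2$. We write $R_m(\Phi)$ for the mean square error of $\Phi$ on the sample, and $\|\cdot\|_2$ for the norm of $L^2(Q)$.

A *box* is a product of compact intervals of positive length. Let $\pi$ be the uniform distribution on a box $W\subset\mathbb R^N$, and let $\Phi_w(x)$ be analytic on a neighborhood of $W\times Q$. Up to a factor common to all models, the evidence is

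$$Z_m=\int_W \exp\big(-mR_m(\Phi_w)/(2\sigma^2)\big)\,d\pi(w).$$

**Definition 1.** The *learning coefficient* of the model at $g$ is

$$\lambda=\lim_{\varepsilon\to0}\frac{\log V(\varepsilon)}{2\log\varepsilon},\qquad V(\varepsilon)=\pi\{w:\|\Phi_w-g\|_2\le\varepsilon\}.$$

If no $\Phi_w$ equals $g$, then $V$ vanishes near zero and we put $\lambda=\infty$.

If some $\Phi_w$ equals $g$, the limit exists, and Watanabe (2009, Chapters 6 and 7) proves that

$$-\log Z_m=\frac{m}{2\sigma^2}R_m(g)+\lambda\log m+O_P(\log\log m).\tag{2}$$

The expected Kullback–Leibler error of the Bayesian predictive distribution is then $\lambda/m+o(1/m)$. For an identifiable model with nonsingular Fisher information, $\lambda=N/2$, which gives BIC. Replacing the input or prior distribution by a density bounded between positive constants does not change the limit in Definition 1.

## 3. Straight Line Programs

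**Definition 2.** An *operator* of arity $a$ is a function $f$ together with a domain $\Omega_f\subset\mathbb R^a$ that is a finite union of boxes. We require $f$ to be analytic on a neighborhood of $\Omega_f$ and affine on none of the boxes. It is *regular* if $a=1$, or if its Hessian determinant has no zero on $\Omega_f$.

**Example 1.** Multiplication and division are regular operators on any box where they are analytic. So are $\exp$, $\log$, the square root, $\sin$, $\cos$, $\arctan$ and the sigmoid. Every non-affine Pfaffian function is an operator on any box in its domain.

We fix a finite set $F$ of operators. Scalar instructions are absorbed into linear combinations, as in the universal SLP of Montaña et al. (2016). We let their coefficients be real, as is usual for non-scalar complexity.

**Definition 3.** The *universal program* of a word $(f_1,\dots,f_L)\in F^L$, with arities $a_1,\dots,a_L$, consists of the instructions

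$$u_i:=f_i(A_{i1},\dots,A_{ia_i}),\qquad 1\le i\le L.$$

Each *operand* $A_{il}$ is a linear combination of $1,x_1,\dots,x_n,u_1,\dots,u_{i-1}$. The output $\Phi_w$ is a linear combination of $1,x_1,\dots,x_n,u_1,\dots,u_L$. The parameter $w$ lists the coefficients of all these combinations. It is *admissible* if the operand vector of each instruction lies in $\Omega_{f_i}$ for every $x\in Q$. A *model* is a word together with a box $W$ of admissible parameters. We put $E=a_1+\dots+a_L$.

**Definition 4.** Let $\Gamma$ be a program with $L_0\ge0$ instructions and fixed coefficients, whose operands stay in the interiors of the domains. A *padding* of $\Gamma$ is a parameter of a longer program with two properties:

- the first $L-L_0$ instructions have constant operand vectors, each interior to a box of its domain;
- the remaining instructions and the output reproduce $\Gamma$, with zero coefficients on the first $L-L_0$ values.

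A model *covers* $\Gamma$ if the interior of $W$ contains a padding of $\Gamma$. We call $\Gamma$ *arithmetic* if its operators are all multiplications or divisions.

Every sufficiently small box around a padding is admissible. Hence covering models exist for every word that ends with the word of $\Gamma$.

## 4. Taylor Coefficients and Ellipsoids

For $k\ge2$, let $J=J_k$ be the ring of polynomials in $x_1,\dots,x_n$ modulo the monomials of degree $k$. Its elements are called *jets*, and $j\varphi\in J$ is the Taylor polynomial of $\varphi$ at the origin. For $H\in J$, we write $H_\nu$ for the coefficient of $x^\nu$, $H(0)$ for the constant term, and $|H|$ for the Euclidean norm of the coefficients. Put

$$D=\dim J=\binom{k+n-1}{n},\qquad T=\sum_{|\nu|<k}\nu_1=\binom{k+n-1}{n+1}.$$

Multiplication by $U\in J$ has determinant $U(0)^D$. If $Z_1,\dots,Z_n\in J$ have zero constant terms and linear parts $z_1,\dots,z_n\in\mathbb R^n$, the substitution $x_j\mapsto Z_j$ has determinant

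$$\det(z_1,\dots,z_n)^T.\tag{3}$$

Indeed, it is block triangular, and its diagonal blocks are the symmetric powers of the linear part.

An operator $f$ acts on tuples $A\in J^a$ through its Taylor series at $A(0)$. The map $A\mapsto f(A)$ is analytic. Its differential with respect to $A_l$ is multiplication by $\partial_lf(A)$.

**Lemma 1.** *Suppose that $g=\Phi_{w_0}$ for some $w_0\in W$. Then $2\lambda\ge\Lambda_k$, where*

$$\Lambda_k=\liminf_{\varepsilon\to0}\frac{\log\pi\{|j(\Phi_w-g)|\le\varepsilon\}}{\log\varepsilon}.$$

*Proof.* Let $\varphi=\Phi_w-g$ satisfy $\|\varphi\|_2\le\varepsilon<1$. Fix an integer $\ell>k$ and put $t=\varepsilon^{1/\ell}$. The derivatives of $\varphi$ of order $\ell$ are bounded uniformly in $w$. So the Taylor polynomial of degree less than $\ell$ of $\varphi(tx)$ has $L^2$ norm at most $t^{-n/2}\varepsilon+Ct^\ell$. Equivalence of norms on these polynomials gives $|j\varphi|\le C\varepsilon^{1-(k+n/2)/\ell}$. Therefore $2\lambda\ge(1-(k+n/2)/\ell)\Lambda_k$ for large $\ell$. Let $\ell\to\infty$. □

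An *ellipsoid* $M\subset J$ is the unit ball of a Euclidean norm $\|\cdot\|_M$. The same symbol denotes the induced norms of exterior products and linear maps. Let $v(M)$ be the volume of $M$ divided by that of the standard unit ball. Determinants in the monomial basis satisfy

$$|\det(H_1,\dots,H_D)|=v(M)\,\|H_1\wedge\dots\wedge H_D\|_M.\tag{4}$$

Order the monomials by degree, and lexicographically within each degree. Let $d_\nu(M)$ be the largest value of $H_\nu$ among the $H\in M$ that contain no monomial earlier than $x^\nu$. An orthonormal basis adapted to this order is triangular, with diagonal entries $\pm d_\nu(M)$. Hence

$$v(M)=\prod_{|\nu|<k}d_\nu(M).\tag{5}$$

For $k'\le k$, truncation maps $M$ onto an ellipsoid of $J_{k'}$ with the same numbers $d_\nu$ for $|\nu|<k'$.

**Lemma 2.** *Given $H_1,\dots,H_s\in J$ and $\varepsilon>0$, let $M$ be the image of the unit ball of $\mathbb R^s\times J$ under $G(\beta,Z)=\sum_j\beta_jH_j+\varepsilon Z$.*

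1. *$M$ contains every $H_j$ and the ball of radius $\varepsilon$.*
2. *Let $\beta$ be uniform on a box, and let $Z$ be independent and uniform on the unit ball. Then $G(\beta,Z)$ lies in $CM$ and has density at most $C/v(M)$, where $C$ depends only on the box and on $D$.*
3. *Appending a jet $H$ to the list multiplies $v(M)$ by $(1+\|H\|_M^2)^{1/2}$.*

*Proof.* The first claim is immediate. With $\Sigma=GG^{\mathsf T}$, we have $\|H\|_M=|\Sigma^{-1/2}H|$ and $v(M)^2=\det\Sigma$. The matrix $\Sigma^{-1/2}G$ has orthonormal rows. It therefore maps $(\beta,Z)$ to a vector with bounded norm and bounded density, which gives the second claim. The third is the identity $\det(\Sigma+HH^{\mathsf T})=(1+H^{\mathsf T}\Sigma^{-1}H)\det\Sigma$. □

A set $I\subset\mathbb N^n$ is a *lower set* if it is closed under decreasing coordinates.

**Lemma 3.** *Let $R\ge1$. Suppose that all exterior powers of multiplication by each of $P_1,\dots,P_n\in J$ have $M$-norm at most $R$. For every $G\in J$ and every finite nonempty lower set $I$,*

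$$\Big\|\bigwedge_{\mu\in I}GP^\mu\Big\|_M\le\|G\|_M^{|I|}R^{|I|-1}.$$

*Proof.* This is clear if $I=\{0\}$. Otherwise, choose a coordinate $l$ that is not identically zero on $I$. The indices with $\mu_l=0$ form a nonempty lower set. So do the other indices, once $\mu_l$ is decreased by one. Apply induction to both sets. Restoring the factor $P_l$ in the second wedge product costs one factor $R$. □

## 5. The Effect of One Instruction

Enlarge the boxes of each $\Omega_f$ slightly to obtain a domain $\Omega_f^+$ on which $f$ remains an operator, and remains regular if it was regular. Fix $C_0\ge1$. In this section $M$ is any ellipsoid that contains $1,x_1,\dots,x_n$ and lies in the ball of radius $C_0$. For $f\in F$ of arity $a$ and $\rho\ge1$, let $A$ be uniform on $(C_0M)^a$ and put

$$p=p_f(M,\rho)=\Pr\{A(0)\in\Omega_f^+,\ \|f(A)\|_M\le\rho\}.$$

We assume $p>0$. The constants $C,c>0$ may depend on $F,n,k,C_0$, but not on $M$ or $\rho$. The constant $K\ge1$ depends **only on $F$ and $n$**. We enlarge it finitely many times, and take it to be at least every arity.

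The constant and linear coefficients of $A$ have joint density at most $C$. This holds because the projection of $M$ onto those $n+1$ coordinates contains the coordinate unit vectors.

**Lemma 4.** *Let $\psi(A)$ be $f(A)$, or $\partial_{l'}f(A)H$ for a fixed $H\in M$. Let $\mathrm d_l\psi$ be its differential with respect to $A_l$. For $r>0$ and $1\le j\le D$,*

$$\mathbb E\Big[\mathbf 1\{A(0)\in\Omega_f^+,\ \|\psi(A)\|_M\le r\}\,\big\|{\textstyle\bigwedge^j}\mathrm d_l\psi(A)\big\|_M\Big]\le Cr^j.$$

*Proof.* Use $M$-orthonormal coordinates in the source and the target. The domain of integration becomes a product of balls of radius $C_0$. It suffices to bound the integral of the absolute value of each $j\times j$ minor of $\mathrm d_l\psi$.

Fix the source coordinates that do not occur in this minor. We obtain a map from a subset of $\mathbb R^j$ to $\mathbb R^j$. As the bases, $H$ and the fixed coordinates vary, these maps form one family definable in the o-minimal structure $\mathbb R_{\rm an}$. The reason is that the analytic map $\psi$ is used only on a fixed compact semialgebraic set. The fibers in such a family have a uniformly bounded number of connected components (van den Dries and Miller (1996)). In particular, each value has at most $C$ interior preimages at which the minor is nonzero.

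The relevant values lie in $[-r,r]^j$, so the area formula bounds the integral by $C(2r)^j$. Integrate over the remaining coordinates. □

Lemma 4 and Markov's inequality give a subset $S_1$ of the event defining $p$ such that

$$\Pr(S_1)\ge p/2,\qquad \big\|{\textstyle\bigwedge^j}(H\mapsto\partial_lf(A)H)\big\|_M\le C\rho^j/p\tag{6}$$

for all $A\in S_1$, $l$ and $j$. We first deduce that $M$ is closed under a rescaled multiplication.

**Lemma 5.** *There is $U\in J$ with $|U(0)|\ge cp^K/\rho$ such that*

$$\|UHH'\|_M\le\|H\|_M\|H'\|_M\qquad(H,H'\in J).$$

*Consequently, $d_{\mu+\nu}(M)\ge c\,p^K\rho^{-1}d_\mu(M)d_\nu(M)$ whenever $|\mu+\nu|<k$.*

*Proof.* Let $H$ run through an $M$-orthonormal basis. On $S_1$ we have $\|\partial_{l'}f(A)H\|_M\le C\rho/p$. Apply Lemma 4 to these finitely many maps, with $j=1$ and $r=C\rho/p$. Markov's inequality gives a set $S_2\subset S_1$ of probability at least $p/4$ on which

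$$\|\partial_l\partial_{l'}f(A)HH'\|_M\le C\rho p^{-2}\|H\|_M\|H'\|_M$$

for all $l,l',H,H'$.

On each box of $\Omega_f^+$, some second derivative of $f$ is a nonzero analytic function. By the sublevel estimate for analytic functions, there is $K_0$, depending only on $F$, such that the set where all second derivatives have modulus at most $\delta$ has measure $O(\delta^{1/K_0})$. Since $A(0)$ has bounded density, there are $A\in S_2$ and $l,l'$ with $|\partial_l\partial_{l'}f(A(0))|\ge cp^{K_0}$. Take $U=\partial_l\partial_{l'}f(A)\,p^2/(C\rho)$ and $K\ge K_0+2$.

Finally, suppose that $H$ and $H'$ attain $d_\mu$ and $d_\nu$. Then $UHH'\in M$, and its earliest term is $U(0)d_\mu d_\nu x^{\mu+\nu}$. □

The next estimate has the exponent needed for the leading constant.

**Lemma 6.** *If $f$ is regular, then*

$$p^{\,T+KD}\le C\,v(M)^a\rho^{KD^2}.$$

*Proof.* Let $R=C\rho^D/p\ge1$ bound all the norms in Eq. (6). We use the following consequence of Cramer's rule. If a bounded set $\mathcal Z\subset\mathbb R^n$ satisfies $|\det(z_1,\dots,z_n)|\le\eta$ for all choices of its elements, then it lies in a set of measure at most $2^n\eta$. To see this, choose a tuple of maximal determinant in its closure. Either $\mathcal Z$ lies in a hyperplane, or all its coordinates in this basis lie in $[-1,1]$.

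*Case $a\ge2$.* Let $\mathcal Z$ consist of the linear parts of the jets $\partial_lf(A)$, with $A\in S_1$ and $l\le a$. Take any $n$ such jets $P_1,\dots,P_n$, with linear parts $z_1,\dots,z_n$. The family $(P^\nu)_{|\nu|<k}$ differs from $((P-P(0))^\nu)_{|\nu|<k}$ by a unipotent transformation. Eqs. (3) and (4), together with Lemma 3 for $G=1$, give

$$|\det(z_1,\dots,z_n)|^T\le v(M)R^D.$$

So $\mathcal Z$ lies in a set $\Pi$ of measure at most $C(v(M)R^D)^{1/T}$.

The linear parts of $\partial_1f(A),\dots,\partial_af(A)$ are obtained from those of $A_1,\dots,A_a$ by applying the Hessian of $f$ at $A(0)$. Its determinant is bounded away from zero. For each value of $A(0)$, the linear parts of the $A\in S_1$ therefore lie in a set of measure at most $C\operatorname{vol}(\Pi)^a$. By the density bound,

$$p\le C\big(v(M)R^D\big)^{a/T}.$$

This implies the claim.

*Case $a=1$.* Here $f''$ may vanish. Fix $b_0\in\Omega_f^+$, and let $r\ge1$ be the order of vanishing of $f'-f'(b_0)$ at $b_0$. By compactness, $r$ is bounded in terms of $F$. Consider the $D$ jets

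$$x^s\prod_{j=1}^nf'(b_j+x_j)^{\mu_j},\qquad s\in\{0,\dots,r-1\}^n,\quad\mu\in\mathbb N^n,\quad|s+r\mu|<k.\tag{7}$$

They form a basis when every $b_j$ equals $b_0$. Indeed, replacing $f'$ by $f'-f'(b_0)$ is a unipotent transformation of the family, after which the earliest monomials are the distinct $x^{s+r\mu}$. Thus their determinant has modulus at least $c$ when all $b_j$ lie in a short open interval around $b_0$.

Finitely many such intervals cover $\Omega_f^+$. Choose one for which the set $S_1'$ of $A\in S_1$ with $A(0)$ in that interval has probability at least $cp$.

Take $A^1,\dots,A^n\in S_1'$. Put $b_j=A^j(0)$, $Z_j=A^j-b_j$ and $P_j=f'(A^j)$, and let $z_j$ be the linear part of $Z_j$. Substitute $Z$ for $x$ in (7) and multiply by $U^{nr}$, with $U$ from Lemma 5. By Eq. (3), the resulting family $(U^{nr}Z^sP^\mu)$ has determinant of modulus at least

$$c\,|U(0)|^{nrD}\,|\det(z_1,\dots,z_n)|^T.$$

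Write $Z^s$ as a product of $nr+1$ factors, each equal to $1$ or to some $Z_j$. These factors have $M$-norm at most $C$, so Lemma 5 gives $\|U^{nr}Z^s\|_M\le C$. For fixed $s$, the indices $\mu$ form a lower set. Lemma 3 and Eq. (4) therefore bound the same determinant above by $Cv(M)R^D$. Applying the observation on $\mathcal Z$ to the linear parts of $S_1'$, we obtain

$$p\le C\big(v(M)R^D|U(0)|^{-nrD}\big)^{1/T}.$$

Substitute the bounds for $R$ and $U(0)$, and enlarge $K$. □

## 6. The Learning Coefficient of Straight Line Programs

We now combine the estimates for the individual instructions. For $2\le k'\le k$, we write $D'$ and $T'$ for the values of $D$ and $T$ at order $k'$.

**Lemma 7.** *Fix a model with $g=\Phi_{w_0}$ for some $w_0\in W$, and suppose that $\Lambda_k<D$. There are numbers $s_1,\dots,s_L\ge0$ and $e_{i,\nu}\in[0,1]$, for $0\le i\le L$ and $|\nu|<k$, with the following properties. The $e_{i,\nu}$ are nonincreasing in $i$ and vanish for $|\nu|\le1$. Put*

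$$S=\sum_is_i,\qquad\omega_i=\sum_{|\nu|<k}e_{i,\nu},\qquad\omega_i'=\sum_{|\nu|<k'}e_{i,\nu},\qquad\tau_i=Ks_i+\omega_{i-1}-\omega_i.$$

*Then*

$$\Lambda_k\ge D-\omega_L+S,\qquad\sum_i\tau_i\le KD,\tag{8}$$

$$e_{i-1,\mu+\nu}\le e_{i-1,\mu}+e_{i-1,\nu}+\tau_i\qquad(|\mu+\nu|<k).\tag{9}$$

*If $f_i$ is regular, then also*

$$a_i\omega_{i-1}'\le(T'+KD')s_i+KD'^2(\omega_{i-1}'-\omega_i').\tag{10}$$

*Proof.* Here $\varepsilon\to0$ with the model fixed, and $C$ may depend on the model. The constant $K$ is that of Section 5. We identify the values $u_i$ with their jets, which are bounded on $W$.

Reveal the independent coefficients one instruction at a time. Let $M_i$ be the ellipsoid that Lemma 2 associates with $1,x_1,\dots,x_n,u_1,\dots,u_i$, and let $M_i'$ be its truncation to order $k'$. We first claim that, for $\rho\ge1$,

$$\Pr\big(\|u_i\|_{M_{i-1}}\le\rho\ \big|\ \text{earlier instructions}\big)\le C\,p_{f_i}(M_{i-1},C\rho).\tag{11}$$

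Add to each operand jet an independent perturbation that is uniform on the ball of radius $\varepsilon$. For small $\varepsilon$, the constant terms stay in $\Omega_{f_i}^+$. The result changes by $O(\varepsilon)$ in the standard norm, hence by $O(1)$ in the norm of $M_{i-1}$. By Lemma 2, the perturbed operands lie in $(C_0M_{i-1})^{a_i}$ for a fixed $C_0$, with density at most $C$ times the uniform one. This proves Eq. (11). The same argument applies at order $k'$.

Let $\rho_i$ and $\rho_i'$ be the ratios $v(M_i)/v(M_{i-1})$ and $v(M_i')/v(M_{i-1}')$, rounded up to powers of two. They lie in $[1,C/\varepsilon]$. Let $p_i$ be the conditional probability, given the earlier instructions, of the value that $(\rho_i,\rho_i')$ actually takes. Lemma 2(3) and Eq. (11) yield

$$p_i\le C\,p_{f_i}(M_{i-1},C\rho_i),\qquad p_i\le C\,p_{f_i}(M_{i-1}',C\rho_i').\tag{12}$$

The probability that some $p_i$ is less than $\varepsilon^D$ is at most $C\varepsilon^D\log^2(1/\varepsilon)$. Outside this event, round each $p_i$ up to a power of two $\bar p_i$, and call $(\rho_i,\rho_i',\bar p_i)_{i\le L}$ the *type* of the parameter. There are at most $(C\log(1/\varepsilon))^{3L}$ types. By successive conditioning, each type has probability at most $\prod_i\bar p_i$.

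Given all the instructions, the event $|j(\Phi_w-g)|\le\varepsilon$ has probability at most $C\varepsilon^D/v(M_L)$. This follows by perturbing the output as in Lemma 2(2) and integrating its density over a ball of radius $2\varepsilon$. Summing over the types,

$$\pi\{|j(\Phi_w-g)|\le\varepsilon\}\le\varepsilon^{-o(1)}\Big(\varepsilon^D+\sup\frac{\varepsilon^D}{v(M_L)}\prod_ip_i\Big),$$

where the supremum is over the parameters with all $p_i\ge\varepsilon^D$.

Since $\Lambda_k<D$, there is a sequence $\varepsilon\to0$, with a choice of such a parameter for each $\varepsilon$, along which

$$\frac{\varepsilon^D}{v(M_L)}\prod_ip_i\ge\varepsilon^{\Lambda_k+o(1)}.\tag{13}$$

We have $\varepsilon\le d_\nu(M_i)\le C$, and $d_\nu(M_i)\ge1$ for $|\nu|\le1$. Pass to a subsequence on which

$$p_i=\varepsilon^{s_i+o(1)},\qquad d_\nu(M_i)=\varepsilon^{e_{i,\nu}+o(1)}.$$

The exponents have the stated ranges. They are nonincreasing in $i$ because $M_{i-1}\subset M_i$.

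By Eq. (5), $v(M_i)=\varepsilon^{\omega_i+o(1)}$ and $v(M_i')=\varepsilon^{\omega_i'+o(1)}$. So Eq. (13) gives the first inequality in (8). The second follows from

$$\sum_i\tau_i\le KS+D-\omega_L\le K\Lambda_k.$$

Finally, combine Eq. (12) with Lemma 5 at order $k$ and Lemma 6 at order $k'$. Taking exponents gives (9) and (10). □

We can now prove the main result. Its terms $o(1)$ refer to $L\to\infty$, with $F$, $n$ and, where it appears, $\Gamma$ fixed. They are uniform in the word and the box.

**Theorem 1.** *Let $F$ be a finite set of operators. Consider a model with $L$ instructions and $E$ operands, and let $\lambda$ be its learning coefficient at $g$. Let $\kappa_n$ be as in Eq. (1).*

1. *There is $c>0$, depending only on $F$ and $n$, such that $\lambda\ge cE^{n/(n+1)}$ for all sufficiently large $L$ and every $g$.*
2. *If all operators are regular, then $\lambda\ge(\kappa_n-o(1))E^{n/(n+1)}$, uniformly in $g$.*
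3. *Suppose that the model covers a program $\Gamma$ that computes $g$ and has $E_0$ operands. Put $h=1$ if $\Gamma$ is arithmetic, and $h=E_0+1$ otherwise. Then*
$$\lambda\le(\kappa_n+o(1))\,h^{1/(n+1)}E^{n/(n+1)}.$$

*In particular, Eq. (1) holds if all operators are regular and the model covers a fixed arithmetic program for $g$.*

*Proof.* In parts 1 and 2 we may assume that $g$ belongs to the model, since otherwise $\lambda=\infty$. By Lemma 1, it suffices to bound $\Lambda_k$ for a suitable $k$. The bounds we seek are at most $D$, so we may also assume $\Lambda_k<D$ and use Lemma 7.

*Part 1.* Take the largest $k$ with $2KkD\le L$. Then $k\ge2$ for large $L$, and $D\ge cL^{n/(n+1)}$. By (8), some index $i$ has $\tau_i\le KD/L$. Each monomial is a product of fewer than $k$ variables, so (9) gives $e_{i-1,\nu}\le k\tau_i\le1/2$ for every $\nu$. Hence $\omega_L\le D/2$ and $\Lambda_k\ge D/2$. Since $E\le KL$, the claim follows.

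*Part 2.* Fix $k'$ so large that $\gamma=(k')^{-1/2}$ satisfies $K\gamma<1/2$. Let $q$ be the largest integer with

$$q^{n+1}(T'+KD')\le(1-K\gamma)E,\tag{14}$$

and put $k=qk'$. For large $L$ we have $q\ge1$. By (8), one of the last $\lceil\gamma L\rceil$ indices, say $i_*$, satisfies

$$\tau_{i_*}\le\frac{KD}{\gamma L}\le\frac{K^2D}{\gamma E}.\tag{15}$$

The instructions up to $i_*$ have at least $(1-K\gamma)E$ operands. Sum (10) over them and use the monotonicity of $\omega_i'$:

$$(1-K\gamma)E\,\omega_{i_*-1}'\le(T'+KD')S+KD'^3.$$

Together with (14), this gives

$$q^{n+1}\omega_{i_*-1}'\le S+D'^2.\tag{16}$$

We now pass from order $k'$ to order $k$. Write each $\nu$ with $|\nu|<k$ as $q\mu+s$, where $s\in\{0,\dots,q-1\}^n$. Then $|\mu|<k'$, and $x^\nu$ is a product of $q$ copies of $x^\mu$ and fewer than $nq$ variables. By (9),

$$e_{i_*-1,\nu}\le q\,e_{i_*-1,\mu}+(n+1)q\tau_{i_*}.$$

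Each $\mu$ occurs at most $q^n$ times. Summing over $\nu$ and using (16),

$$\omega_L\le\omega_{i_*-1}\le S+D'^2+(n+1)q\tau_{i_*}D.$$

Insert this in (8). The terms $S$ cancel. By (15) and $q=\gamma^2k$,

$$\Lambda_k\ge D\Big(1-(n+1)K^2\gamma\,\frac{kD}{E}\Big)-D'^2.$$

As $L\to\infty$, we have $D\sim k^n/n!$ and

$$\frac{k^{n+1}}{E}\longrightarrow\theta:=\frac{(1-K\gamma)(k')^{n+1}}{T'+KD'}.$$

Therefore

$$\frac{2\lambda}{E^{n/(n+1)}}\ge\frac{\theta^{n/(n+1)}}{n!}\Big(1-\frac{(n+1)K^2\gamma\theta}{n!}\Big)-o(1).$$

Finally let $k'\to\infty$. Then $\gamma\to0$ and $\theta\to(n+1)!$, which proves part 2.

*Part 3.* Let $k\ge2$ satisfy $D\le L':=L-L_0$. We bound $V(Ct^k)$ from below as $t\to0$. Multiplicative constants may depend on the model and on $k$. The constants in terms $O(\cdot)$ that occur in *exponents* depend only on $\Gamma$ and $n$.

*Step 1: the first $L'$ instructions can span $J$.* We choose their parameters in turn, arbitrarily close to the padding. Let $X$ be the span of the jets of $1$, the variables and the values already chosen. The operands of the next instruction $f$ range over a neighborhood, in $X^a$, of a constant vector.

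Suppose that $f(A)\in X$ throughout this neighborhood. Differentiate twice at a nearby constant vector where some second derivative of $f$ is nonzero. This shows that $X$ is closed under multiplication, so $X=J$. Thus, as long as $X\ne J$, the next instruction can enlarge it. There is consequently a small closed ball $W_1$ of parameters, close to the padding, on which these jets span $J$.

*Step 2: scaling.* Take a parameter in $W_1$, computing values $U_1,\dots,U_{L'}$, and multiply all its coefficients of the variables by $t$. The instructions now compute $u_i(x)=U_i(tx)$. The parameters obtained in this way lie in the prior box and have probability at least $ct^{nE}$.

There remain $E_0+1$ linear combinations: the output, numbered $0$, and the operands of $\Gamma$. Restrict their coefficients as follows, measuring deviations from the padding:

- coefficients of the variables deviate by at most a small constant times $t$;
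- coefficients of the last $L_0$ values deviate by at most $t^k$;
- all other coefficients deviate by at most a small constant.

This costs a factor $ct^{O(k)}$ in probability.

With $y=tx$, the deviations on $1,x,u_1,\dots,u_{L'}$ add to combination $l$ a linear combination of $1,y,U_1(y),\dots,U_{L'}(y)$. Let $B_l\in J$ be its jet in $y$. Given the first $L'$ instructions, the $B_l$ are independent. By Step 1 and compactness, each has density at least $c$ on a fixed ball around zero.

Let $\Psi(x,z)$ be the output of $\Gamma$ when $z_l$ is added to its $l$-th operand, so that $\Psi(x,0)=g(x)$. For small $B_l$, uniformly on $Q$,

$$\Phi_w(x)=\Psi\big(x,B_1(tx),\dots,B_{E_0}(tx)\big)+B_0(tx)+O(t^k).\tag{17}$$

The box $\mathcal B=\{B:|B_\nu|\le t^{k-|\nu|}\text{ for all }\nu\}$ has volume $2^Dt^{\binom{k+n}{n+1}}$, and $B(tx)=O(t^k)$ for $B\in\mathcal B$. Requiring every $B_l$ to lie in $\mathcal B$ gives

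$$V(Ct^k)\ge c\,t^{\,nE+h\binom{k+n}{n+1}+O(k^n)}\tag{18}$$

with $h=E_0+1$.

*Step 3: arithmetic targets.* If $\Gamma$ is arithmetic, we show that (18) holds with $h=1$. Induction on the instructions gives $\Psi=P/G$, where $P$ and $G$ are polynomials and $G_0(x):=G(x,0)$ has no zero on $Q$. Write

$$G(x,G_0^2z)=G_0(1+G_0G_1),\qquad P(x,G_0^2z)=P(x,0)+G_0^2P_1,$$

where $G_1$ and $P_1$ are polynomials vanishing at $z=0$. Then

$$\Psi(x,G_0^2z)-g(x)=\frac{R_1(x,z)}{1+R_2(x,z)},\tag{19}$$

with $R_1=G_0P_1-P(x,0)G_1$ and $R_2=G_0G_1$. Both vanish at $z=0$. Let $\Delta$ bound the degrees in $x$ of $R_1$, $R_2$ and $G_0^2$, and assume $k>\Delta$.

For $l\ge1$, require $B_l$ to be within distance $t^k$ of a polynomial

$$t^{\Delta+1}G_0(y/t)^2H_l(y),\qquad\deg H_l<k-\Delta,\quad|H_l|\le1.\tag{20}$$

These polynomials have norm $O(t)$. As $t\to0$, the polynomial $t^{\deg G_0^2}G_0(y/t)^2$ tends to a nonzero polynomial. So the linear map from $H_l$ to (20) has smallest singular value at least $ct^{\Delta+1}$. Its image has codimension $O(k^{n-1})$ in $J$. The requirement on $B_l$ therefore has probability at least

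$$ct^{(\Delta+1)D+k\cdot O(k^{n-1})}=ct^{O(k^n)}.$$

Substitute $x=y/t$ and $z_l=t^{\Delta+1}H_l(y)$ in (19). Every monomial of $R_1$ and $R_2$ contains some $z_l$, so both become polynomials in $y$ with coefficients $O(t)$. The quotient is then holomorphic and $O(t)$ on a fixed polydisc. Its jet $Y\in J$ has norm $O(t)$, and (17) becomes

$$\Phi_w(x)-g(x)=(Y+B_0)(tx)+O(t^k).$$

It remains only to require $B_0\in-Y+\mathcal B$. This proves (18) with $h=1$.

*Step 4: the choice of $k$.* By (18),

$$2\lambda\le\frac{nE}{k}+\frac{hk^n}{(n+1)!}+O(k^{n-1}).$$

Take $k=\lceil((n+1)!\,E/h)^{1/(n+1)}\rceil$. For large $L$ it meets all the conditions above. The right side is then $(1+o(1))hk^n/n!$, which is the claimed bound. □

**Remark 1.** Suppose that the prior also selects the word, giving each word of length $L$ positive probability. Then $V$ is a finite sum, so the learning coefficient is the minimum over the words. Assume that the operators are regular and that the models of the words ending with that of $\Gamma$ cover the arithmetic program $\Gamma$. Then Eq. (1) holds with $E=aL$, where $a$ is the least arity in $F$. For one variable, this gives $\lambda\sim\sqrt L$ over $\{+,-,*,/\}$, and $\lambda\sim\sqrt{L/2}$ once any unary operator is added.

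**Remark 2.** The domains enter $K$ only through the vanishing of second derivatives. For multiplication and division these never vanish simultaneously. So for arithmetic models the domains may grow with $L$. In particular, over $\{+,-,*\}$ the box $W$ may be any box with a padding in its interior.

## 7. Conclusions and Future Work

For a fixed target covered by the model, the evidence penalizes a universal SLP with analytic operators at the rate $L^{n/(n+1)}$. With regular operators and an arithmetic target, even the leading constant does not depend on which operators are used, once their operands are counted.

The result has definite limits. It concerns the Bayesian criterion (2), with $m\to\infty$ taken before $L\to\infty$. It agrees with the square root preferred in the experiments of Montaña et al. (2016), but it does not analyze their evolutionary search or improve their VC bound. It assumes real coefficients with a prior density, and it excludes sign instructions and protected division across zero. Some such restriction is needed: a superfluous sign instruction can be constant on an open set of parameters, and padding with such instructions leaves $\lambda$ bounded.

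Two questions remain open. For targets that need non-arithmetic operators, we have determined the order of $\lambda$ but not its leading constant. With regular operators, our bounds differ by the factor $(E_0+1)^{1/(n+1)}$. It would also be useful to estimate the evidence when $L$ and $m$ grow together.
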